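# A Short Duality-Free Proof for Benson's Relaxation Algorithm for Optimizing over the Efficient Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's relaxation algorithm maximizes a linear function over the efficient set of a multiple objective linear program whose feasible set is a nonempty compact polyhedron. His main theorem states that, if a bound $M$ on the weights is large enough, the algorithm stops after finitely many iterations at an exact optimal solution. We give a short, self-contained proof. It includes the existence of a suitable $M$, and it uses no duality, separation theorem, or theorem of the alternative. We also show in a few lines that the bilinear subproblem of each iteration reduces to finitely many linear programs, so that the possibly infinite branch and bound search of the original implementation can be omitted.

**Key words.** Efficient set, multiple objective linear programming, global optimization, relaxation algorithms, finite termination.

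## 1. Introduction

Let $X\subseteq R^n$ be a nonempty compact polyhedron, and let $C$ be a matrix with rows $c_1,\dots,c_p\in R^n$, where $p\ge 2$. Inequalities between vectors are componentwise, and $e\in R^p$ is the vector of ones. Maximizing all components of $Cx$ over $X$ leads to the following notion.

DEFINITION 1.1. A point $x\in X$ is *efficient* if $Cy=Cx$ for every $y\in X$ with $Cy\ge Cx$.

Write $X_E$ for the set of efficient points and $X_{\rm ex}$ for the set of extreme points of $X$. Given $d\in R^n$, we consider the problem

$$\max\ \langle d,x\rangle,\quad\text{subject to } x\in X_E. \tag{P}$$

This problem goes back to Philip [14]. Its feasible set is usually nonconvex, and it is NP-hard [11]. Yamamoto [16] surveys the solution methods.

Benson [4] applied a constraint generation scheme of the type studied by Blankenship and Falk [7] to problem (P). His main result, Theorem 2.4 of [4], says that the resulting algorithm is finite and valid. The proof passes through three preliminary theorems. It also draws on an efficiency test [3], on the fact that $X_E$ lies in the convex hull of the efficient extreme points [17], and on the *weighting theorem*. The last of these says that each efficient point maximizes a positive weighted sum of the objectives, with weights taken from one bounded set [14]; see also Isermann [10]. It is usually derived from linear programming duality or a theorem of the alternative.

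The proof given here needs none of these results as input. It rests on the fact that a polytope has finitely many faces, which is used once to obtain the weighting theorem and once to obtain termination. For the weighting theorem we minimize a sum of exponentials and read the weights off its gradient. For termination we need a single inequality. Nothing has to be proved about the efficient points of convex hulls of iterates.

The ingredients have precedents. The termination inequality appears in the proof of Theorem 2.3 of [4]. Counting extreme points with it is the standard argument for methods of this kind (compare [5, 16]), and we claim no credit for it. Approximating an efficient point by maximizers of positive weighted sums, and then using the finiteness of the faces, is the idea of Arrow, Barankin and Blackwell [1]. Sums of exponentials are used to prove Gordan's theorem in Borwein and Lewis [8]. The reduction to extreme weights in Section 3 is a form of weight set decomposition; see Benson and Sun [6] and Theorem 3.11 of Bachtler [2]. Related ideas underlie the dual methods for problem (P) in [12, 15]. Our contribution is to combine these ideas into a complete proof for Benson's algorithm that takes about a page and imports nothing from multiple objective programming or duality theory.

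Section 2 contains the algorithm and the whole proof of the main theorem. Section 3 gives the finite implementation, Section 4 illustrates it, and Section 5 concludes. The Appendix, which is independent of the main proof, treats Benson's branch and bound procedure.

## 2. The Algorithm and the Main Theorem

For $\lambda\in R^p$, let $F(\lambda)$ be the set of maximizers of $\lambda^TCx$ over $X$. This is a nonempty closed face of $X$, equal to the convex hull of the extreme points of $X$ that it contains. Since $X_{\rm ex}$ is finite, *only finitely many different sets $F(\lambda)$ occur.*

Write $\lambda>0$ when all components of $\lambda$ are positive. Then

$$F(\lambda)\subseteq X_E\quad\text{for every }\lambda>0. \tag{1}$$

Indeed, if $x\in F(\lambda)$, $y\in X$ and $Cy\ge Cx$, then the nonnegative vector $Cy-Cx$ satisfies $\lambda^T(Cy-Cx)\le0$, so it is zero.

For $M\ge p$, put

$$\Lambda=\{\lambda\in R^p\mid \lambda\ge e,\ \langle e,\lambda\rangle\le M\}.$$

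Call $M$ *adequate* if every efficient point lies in $F(\lambda)$ for some $\lambda\in\Lambda$. Adequacy is the standing hypothesis on $M$ in [4]. The next result, the weighting theorem, shows that it can always be met.

THEOREM 2.1. *Every sufficiently large $M$ is adequate.*

*Proof.* Let $x\in X_E$. For $m=1,2,\dots$, let $y^m$ minimize

$$g_m(y)=\sum_{i=1}^p\exp\big(m\langle c_i,x-y\rangle\big)$$

over $X$, and let $\lambda^m_i>0$ be the $i$th term of this sum at $y=y^m$. The gradient of $g_m$ at $y^m$ is $-mC^T\lambda^m$. As $X$ is convex, the first-order condition for a minimum says that $y^m\in F(\lambda^m)$. Also $\lambda^m_i\le g_m(y^m)\le g_m(x)=p$, and taking logarithms gives

$$Cy^m\ge Cx-\frac{\log p}{m}\,e.$$

Pass to a subsequence along which $y^m$ converges to a point $y$ and $F(\lambda^m)$ is one fixed set $F(\mu)$, with $\mu>0$. Then $y\in F(\mu)$ and $Cy\ge Cx$. Since $x$ is efficient, $Cx=Cy$, and so $x\in F(\mu)$.

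Thus the finitely many sets $F(\mu)$, $\mu>0$, cover $X_E$. Choose one positive defining vector for each set, and scale it so that it is at least $e$. For all large $M$, these finitely many vectors lie in $\Lambda$. □

We now recall the algorithm of [4].

**RELAXATION ALGORITHM**

*Initialization Step.* Take $\bar\lambda^0\in\Lambda$ and $x^0\in F(\bar\lambda^0)\cap X_{\rm ex}$. Set $k=0$.

*Step k.1.* Compute an optimal solution $(\bar x^{k+1},\bar\lambda^{k+1})$ and the optimal value $\theta_{k+1}$ of

$$\max\ \langle d,x\rangle,\quad\text{s.t. } x\in X,\ \lambda\in\Lambda,\ \lambda^TCx\ge\lambda^TCx^j\ \ (j=0,\dots,k). \tag{PI$_k$}$$

*Step k.2.* If $\langle d,x^j\rangle=\theta_{k+1}$ for some $j\le k$, return any such $x^j$ and stop.

*Step k.3.* Maximize $e^TCx$ subject to $x\in X$ and $Cx\ge C\bar x^{k+1}$. If the maximum equals $e^TC\bar x^{k+1}$, return $\bar x^{k+1}$ and stop.

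*Step k.4.* Take $x^{k+1}\in F(\bar\lambda^{k+1})\cap X_{\rm ex}$, increase $k$ by one, and go to Step $k$.1.

REMARK 2.1. Every step is well defined. In particular, the feasible set of (PI$_k$) is compact and contains $(x^0,\bar\lambda^0)$. By (1), each $x^j$ is efficient. Step $k$.3 stops exactly when $\bar x^{k+1}$ is efficient, because the nonnegative vector $Cx-C\bar x^{k+1}$ is zero exactly when its components sum to zero.

Let $q$ be the number of different vectors $Cx$ with $x\in X_E\cap X_{\rm ex}$. The following theorem contains Theorem 2.4 of [4]. It holds however the choices in the algorithm are made.

THEOREM 2.2. (a) *For every $M\ge p$, the algorithm stops within $q$ iterations.*

(b) *If $M$ is adequate, the point returned is an optimal solution of problem* (P).

*Proof.* (a) Suppose that Step $k$.4 is reached, and put $\lambda=\bar\lambda^{k+1}$. Then $\bar x^{k+1}$ is not efficient, so by (1) it is not in $F(\lambda)$. Since $x^{k+1}\in F(\lambda)$, the constraints of (PI$_k$) give

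$$\lambda^TCx^{k+1}>\lambda^TC\bar x^{k+1}\ge\lambda^TCx^j,\qquad j=0,\dots,k. \tag{2}$$

Hence the vectors $Cx^0,Cx^1,\dots$ are distinct. Iteration $k$ begins with $k+1$ of them, so $k+1\le q$.

(b) Suppose that the algorithm stops in iteration $k$. The point returned is efficient by Remark 2.1, and its objective value is $\theta_{k+1}$. Any $y\in X_E$ lies in $F(\lambda)$ for some $\lambda\in\Lambda$. The pair $(y,\lambda)$ is then feasible for (PI$_k$), so $\langle d,y\rangle\le\theta_{k+1}$. □

REMARK 2.2. We did not assume that (P) has an optimal solution; this follows from the two theorems. Nor did we use the assumption of [4] that no extreme point maximizing $\langle d,x\rangle$ over $X$ is efficient.

REMARK 2.3. The algorithm remains finite, and valid for adequate $M$, if each $x^j$ is an arbitrary point of $F(\bar\lambda^j)$. By (2), $x^j\notin F(\bar\lambda^{k+1})$ for $j\le k$. The faces $F(\bar\lambda^0),F(\bar\lambda^1),\dots$ are therefore distinct, and their finite number replaces the bound $q$. The proof of (b) is unchanged.

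## 3. A Finite Implementation

Apart from Step $k$.1, the only optimization problems in the algorithm are linear programs. In [4], Step $k$.1 is carried out by a branch and bound search that may run forever. We show that finitely many linear programs suffice.

For $j=0,\dots,k$, define the polytope

$$\Lambda_j=\{\lambda\in\Lambda\mid \lambda^TCx^j\ge\lambda^TCx^i,\ i=0,\dots,k\}.$$

These polytopes cover $\Lambda$. Let $W_k$ be the set of all their extreme points. Fixing $\lambda=\mu\in W_k$ in (PI$_k$) gives the linear program

$$\max\ \langle d,x\rangle,\quad\text{s.t. } x\in X,\ \ \mu^TCx\ge\max_{0\le i\le k}\mu^TCx^i. \tag{L$_\mu$}$$

Its feasible set is compact and contains one of the points $x^i$, so it has an optimal solution.

THEOREM 3.1. *Let $\bar\mu\in W_k$ give the largest optimal value among the programs* (L$_\mu$), *$\mu\in W_k$, and let $\bar x$ solve* (L$_{\bar\mu}$). *Then $(\bar x,\bar\mu)$ solves* (PI$_k$).

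*Proof.* The pair $(\bar x,\bar\mu)$ is feasible for (PI$_k$). Let $(x,\lambda)$ be any feasible pair, and choose $j$ with $\lambda\in\Lambda_j$. The linear function $\nu\mapsto\nu^TC(x-x^j)$ is nonnegative at $\lambda$, hence at some extreme point $\mu$ of $\Lambda_j$. Therefore

$$\mu^TCx\ge\mu^TCx^j=\max_{0\le i\le k}\mu^TCx^i.$$

So $x$ is feasible for (L$_\mu$), and $\langle d,x\rangle\le\langle d,\bar x\rangle$. □

Each $\Lambda_j$ is described by $k+p+1$ inequalities in $R^p$. Thus $W_k$ has at most $(k+1)\binom{k+p+1}{p}$ elements, and it can be listed by solving linear systems of order $p$. With Theorem 2.2, this proves the following.

COROLLARY 3.2. *If $M$ is adequate and Step $k$.1 is performed as in Theorem 3.1, the algorithm solves problem* (P) *exactly by means of finitely many linear programs and linear systems.*

## 4. An Example

We use the data of Section 4 of [4]. The set $X\subseteq R^3$ is given by

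$$2x_1+x_2\le16,\quad 8x_1+5x_2\le66,\quad 2x_1+3x_2\le27,$$
$$x_1\ge0,\quad 0\le x_2\le7,\quad 0\le x_3\le2.$$

Also $Cx=(x_1,x_2)$, $d=(-1,0,1)$ and $M=20$. This $M$ is adequate, because $X_E$ is the union of the faces $F(\lambda)$ for $\lambda=(2,1),(8,5),(2,3)$. We start from $\bar\lambda^0=(9,5)$ and $x^0=(7,2,0)$.

*Iteration 0.* The set $W_0$ consists of $(1,1)$, $(19,1)$ and $(1,19)$. The corresponding programs (L$_\mu$) have values $0$, $-5$ and $2$. We take $\bar x^1=(0,7,2)$ and $\bar\lambda^1=(1,19)$. Neither stopping test succeeds, and we take $x^1=(3,7,0)$.

*Iteration 1.* The line $4\lambda_1=5\lambda_2$ divides $\Lambda$ into $\Lambda_0$ and $\Lambda_1$. Thus $W_1$ consists of the three earlier weights together with $(5/4,1)$ and $(100/9,80/9)$. The weight $(19,1)$ gives the value $-5$. Each of the other four gives $-1$, attained at $\bar x^2=(3,7,2)$. This point is efficient, so Step 1.3 returns it. It is the optimal solution found in [4].

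## 5. Concluding Remarks

For a nonempty compact polyhedron $X$, we have proved the following.

1. An adequate weight bound $M$ exists.
2. Benson's algorithm stops within $q$ iterations for every $M\ge p$, and it returns an exact optimal solution when $M$ is adequate.
3. Each iteration can be completed with finitely many linear programs and linear systems.

As in [4], an adequate $M$ is taken as part of the input; Theorem 2.1 proves its existence without computing it. The bound on the size of $W_k$ grows quickly with $p$, and we make no claim that the finite implementation is faster in practice than branch and bound.

## 6. Appendix: The Branch and Bound Procedure

Theorem 3.1 of [4] concerns the original implementation of Step $k$.1. It is not needed above, but it also has a short proof. The argument is the usual one for exhaustive subdivision [9], applied to the product bounds of McCormick [13].

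Let $V$ be the smallest box containing $-CX$, and let $B^0=V\times[1,M-p+1]^p$. Problem (PI$_k$) is equivalent to the problem (QI$_k$) of minimizing $-\langle d,x\rangle$ subject to

$$x\in X,\quad v=-Cx,\quad\langle e,\lambda\rangle\le M,\quad(v,\lambda)\in B^0, \tag{3}$$

$$\langle v,\lambda\rangle+\lambda^TCx^j\le0,\qquad j=0,\dots,k. \tag{4}$$

Its optimal value is $-\theta_{k+1}$. For a box $B=[\underline v,\bar v]\times[\underline\lambda,\bar\lambda]\subseteq B^0$ of diameter $\delta(B)$, put

$$\ell_B(v,\lambda)=\langle v,\lambda\rangle-\tfrac12\langle v-\underline v,\lambda-\underline\lambda\rangle-\tfrac12\langle\bar v-v,\bar\lambda-\lambda\rangle.$$

The bilinear terms cancel, so $\ell_B$ is affine. It is the underestimator used in [4]. On $B$, both subtracted inner products lie between $0$ and $\delta(B)^2$, so

$$0\le\langle v,\lambda\rangle-\ell_B(v,\lambda)\le\delta(B)^2. \tag{5}$$

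Let LP$(B)$ be the linear program obtained from (QI$_k$) by replacing $B^0$ with $B$ and $\langle v,\lambda\rangle$ with $\ell_B(v,\lambda)$. Its value is $+\infty$ if it is infeasible.

The procedure maintains a list of boxes, initially $\{B^0\}$, and the objective value UB of the best feasible point of (QI$_k$) found so far. The bound $\beta(B)$ of a box is the largest of the values of the linear programs of $B$ and its ancestors. With a fixed tolerance $\varepsilon\ge0$, stage $w$ is as follows.

1. Select a listed box $B^w$ of least bound, and set $\mathrm{LB}_w=\beta(B^w)$.
2. Stop if $\mathrm{UB}-\mathrm{LB}_w\le\varepsilon|\mathrm{UB}|$. Otherwise, let $z^w=(y^w,v^w,\lambda^w)$ be the optimal solution found for LP$(B^w)$.
3. Discard the boxes with $\beta\ge\mathrm{UB}$. Replace $B^w$ by the two halves obtained by bisecting a longest edge, solve their linear programs, and update UB.

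This description fixes two conventions. First, the gap in the stopping test is signed. The test in [4] uses its absolute value, which is the same under the relation $\mathrm{LB}_w\le\mathrm{UB}$ stated there. Second, $z^w$ solves the program of $B^w$ itself rather than that of an ancestor. The proof of Lemma 6.2 of [4] also relies on this reading.

THEOREM 6.1. *If the procedure just described never stops, then $\mathrm{LB}_w\to-\theta_{k+1}$, and every accumulation point of $\{z^w\}$ solves* (QI$_k$).

*Proof.* Fix an optimal solution $(x^*,v^*,\lambda^*)$ of (QI$_k$). By (5), every generated box containing $(v^*,\lambda^*)$ has $\beta\le-\theta_{k+1}$. At stage $w$, either such a box is listed, or one has been discarded. In the second case $\mathrm{UB}\le-\theta_{k+1}$, and $\mathrm{LB}_w<\mathrm{UB}$ because the procedure does not stop. In both cases,

$$-\langle d,y^w\rangle\le\mathrm{LB}_w\le-\theta_{k+1}. \tag{6}$$

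The boxes $B^w$ are distinct nodes of a binary tree, so their depths tend to infinity. Any $2p$ successive bisections along a branch at least halve the longest edge, so $\delta(B^w)\to0$.

The points $z^w$ lie in the compact set defined by (3), and by (5) they violate (4) by at most $\delta(B^w)^2$. Every accumulation point is therefore feasible, and by (6) it is optimal. Compactness now gives $-\langle d,y^w\rangle\to-\theta_{k+1}$, and (6) yields the same limit for $\mathrm{LB}_w$. □
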